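# Stability via Coherence: A Vanishing-Noise Study of Hyperpriors under the Empirical Bayes Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the empirical Bayes framework (EBF), with a fixed sparsity-promoting hyperprior, recovers a sparse image from Gaussian blur as the noise vanishes, uniformly in the discretization. The answer depends on the sparsifying transform. In the cosine basis it is negative: the mean squared error, averaged over noise levels, tends to an explicit positive floor. In the Haar basis it is positive for every continuous, strictly increasing hyperprior penalty. For the half-generalized Gaussian hyperprior with power $\zeta$ and noise standard deviation $\delta$, the error is $O(\delta^{1/(1+5\zeta)})$, up to a logarithm if $\zeta<1$, and this exponent is sharp. The proof shows that the coherence of blurred wavelets lets the log-determinant outweigh any fit to the noise. The result fails if either the hyperprior or the log-determinant is removed.

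## 1. Introduction

A regularization method should recover the unknown as the noise level $\delta$ tends to zero, without help from a coarse discretization. For penalized least squares, the usual guarantee requires a regularization parameter $\alpha\to0$ with $\delta^2/\alpha\to0$ [2], and sparse unknowns can be recovered at the rate $\delta$ by tuning $\alpha\sim\delta$ [3]. A fixed Bayesian prior corresponds to $\alpha\sim\delta^2$, which this theory excludes. White noise causes further difficulties [4].

Sparse Bayesian learning (SBL) [5] instead estimates one prior variance per coefficient from the data. Li, Dong and Zeng [1] add a hyperprior on these variances and show, through the KKT conditions, when it promotes sparsity. Their deblurring experiments in the cosine basis indicate that it also stabilizes the solution, and that one fixed hyperprior adapts to different noise levels. They also report a case in which a wider blur gives a smaller error. This raises a question: is EBF with a fixed hyperprior a convergent regularization method?

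The closest results concern other regimes. Wipf and Rao [6] study noise-free SBL for a fixed finite dictionary. Aravkin et al. [7] analyze the half-Laplace hyperprior for orthogonal regressors and in large samples. Yee and Atchadé [8] bound the error of thresholded SBL for orthogonal designs and ask about nonorthogonal ones. Xiao and Slock [9] study stationary points in a large-system limit. For inverse problems, error bounds are known for joint MAP estimators [11] and for empirical Bayes with a single hyperparameter [12]. Wipf [10] observed that the log-determinant in SBL is helpful for correlated dictionaries. We know of no earlier convergence theorem for EBF that is uniform in the discretization of an ill-posed problem.

We answer the question for two-dimensional Gaussian deblurring with reflecting boundary conditions, as in [1]. In the cosine basis, all the half-generalized Gaussian hyperpriors leave an error floor, which decreases as the blur widens. In the Haar basis, the same hyperpriors give a convergent method without any retuning, and we determine the exponent of its rate.

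Section 2 sets up the problem. Sections 3 and 4 treat the cosine and Haar bases. Section 5 proves the lower bounds, and Section 6 discusses the scope of the results.

## 2. Empirical Bayes framework

Let $e_0=1$ and $e_k(t)=\sqrt2\cos\pi kt$. We identify $g\in L^2((0,1)^2)$ with the array $g_{kl}=\langle g,e_k\otimes e_l\rangle$, $k,l\ge0$. Gaussian blur with standard deviation $s$ and reflecting boundary conditions is
$$(Kg)_{kl}=\lambda_k\lambda_lg_{kl},\qquad \lambda_k=e^{-ak^2/2},\qquad a=\pi^2s^2 .$$
The data are $y=Kz^\dagger+\sigma^{-1/2}\xi$, where the $\xi_{kl}$ are independent $\mathcal N(0,1)$ variables. As in [1], $\sigma=\delta^{-2}$ is the inverse variance.

Let $\xi^{(m)}$ be the block $k,l<m$ of $\xi$, padded with zeros, and set
$$|\xi|_*=\sup_{m\ge1}m^{-3/5}\|\xi^{(m)}\|_{\rm op},\qquad \|g\|_W=\sum_{k,l}(1+k+l)|g_{kl}| .$$
Since $\mathbb P(\|\xi^{(m)}\|_{\rm op}>3\sqrt m)\le e^{-m/2}$ [13], we have $|\xi|_*<\infty$ almost surely. Also $|\xi_{kl}|\le(1+k+l)|\xi|_*$, so $|\langle\xi,g\rangle|\le|\xi|_*\|g\|_W$.

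Fix an orthonormal basis $(\psi_i)$. We assume that $z^\dagger=\sum_ix_i^\dagger\psi_i$ is *sparse*, meaning that $S=\{i:x_i^\dagger\neq0\}$ is finite. Put $f_i=K\psi_i$ and $F=[f_1,\dots,f_n]$, where always $S\subset\{1,\dots,n\}$. Let $P_n$ project onto the range of $F$. Then $y_n=P_ny$ follows the finite model of [1], and EBF minimizes
$$\mathcal J(\gamma)=\tfrac12y_n^\top\Sigma_\gamma^{-1}y_n+\tfrac12\log\det\Sigma_\gamma+\sum_{i=1}^n\mathcal H(\gamma_i),\qquad \Sigma_\gamma=\sigma^{-1}I+F\Gamma F^\top,$$
over $\gamma\in\mathbb R_+^n$, with $\Gamma=\operatorname{diag}(\gamma)$. Unless stated otherwise, we assume:

**(H)** $\mathcal H$ is continuous and strictly increasing on $[0,\infty)$, and $\mathcal H(0)=0$.

The main example is $\mathcal H(\gamma)=(\gamma/\beta)^\zeta$ with $\beta,\zeta>0$. It is half-Laplace for $\zeta=1$ and half-Gaussian for $\zeta=2$.

The function $\mathcal J$ is continuous and coercive. Let $\hat\gamma$ be any global minimizer and let $\hat x=\hat\Gamma F^\top\Sigma_{\hat\gamma}^{-1}y_n$. We call EBF *convergent* if, for every sparse $z^\dagger$,
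$$\sup_n\|\hat x-x^\dagger\|\to0\quad\text{almost surely as }\sigma\to\infty .$$

We normalize the columns by
$$u_i=f_i/\|f_i\|,\qquad t_i=\sigma\|f_i\|^2\gamma_i,\qquad M=\sigma F\Gamma F^\top=\sum_it_iu_iu_i^\top .$$
For any finite sum $N=\sum t_iu_iu_i^\top$ with $t_i\ge0$, define $L(N)=\log\det(I+N)$ and
$$G(N)=\langle\xi,N(I+N)^{-1}\xi\rangle=\min_{p\in L^2}\Big\{\|p\|^2+\sum_it_i\langle\xi-p,u_i\rangle^2\Big\}.\tag{2.1}$$
The minimum is attained at $p=N(I+N)^{-1}\xi$. Note that $L(N)\ge\log(1+\operatorname{tr}N)$.

By the auxiliary-variable formula [1, Section 4.1], $2\mathcal J$ differs by a constant from
$$\mathcal E(\gamma)=\min_x\Big\{\|d\|^2-2\langle\xi,d\rangle+\sum_i\frac{x_i^2}{\gamma_i}\Big\}+L(M)+2\sum_i\mathcal H(\gamma_i),\qquad d=\sqrt\sigma F(x-x^\dagger).\tag{2.2}$$
Here $\gamma_i=0$ forces $x_i=0$, and $0/0=0$. For $\gamma=\hat\gamma$ the inner minimizer is $\hat x$. If $z^\dagger=0$, the inner minimum is $-G(M)$, and its minimizer satisfies
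$$G(M)=\langle\xi,d\rangle=\|d\|^2+\sum_ix_i^2/\gamma_i.\tag{2.3}$$
Below, the positive constants $c$ and $C$ never depend on $\sigma$, $n$ or the choice of minimizer.

## 3. The error floor in the cosine basis

For the basis $e_k\otimes e_l$ the problem separates. The error is nondecreasing in $n$, so we take $n=\infty$. With $q_{kl}=\sigma e^{-a(k^2+l^2)}$ we have $\hat x_{kl}=\phi_{q_{kl}}(\sqrt{q_{kl}}\,x_{kl}^\dagger+\xi_{kl})$, where
$$\phi_q(w)=\frac{\hat t}{1+\hat t}\,\frac w{\sqrt q},\qquad \hat t\in\arg\min_{t\ge0}\Big\{\frac{w^2}{1+t}+\log(1+t)+2\mathcal H(t/q)\Big\}.\tag{3.1}$$
Every selection $\hat t$ is nondecreasing in $w^2$, so ties occur for only countably many $w$. For $Z\sim\mathcal N(0,1)$, put
$$\rho(q)=\mathbb E\,\phi_q(Z)^2,\qquad c_{\mathcal H}=\int_0^\infty\rho(q)\,\frac{dq}q .$$

**Theorem 3.1.** *Assume (H), and assume $\mathcal H(\gamma)\ge c\gamma^\zeta$ for all $\gamma\ge1$ and some $\zeta>0$. Then $0<c_{\mathcal H}<\infty$, and every sparse $z^\dagger$ satisfies:*

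(I) $\displaystyle\lim_{\bar\sigma\to\infty}\frac1{\log\bar\sigma}\int_1^{\bar\sigma}\mathbb E\|\hat x-x^\dagger\|^2\,\frac{d\sigma}\sigma=\frac{c_{\mathcal H}}{4\pi s^2}$;

(II) $\limsup_{\sigma\to\infty}\|\hat x-x^\dagger\|=\infty$ *almost surely.*

*Proof.* Clearly $\rho(q)\le1/q$. Comparison with $t=0$ gives $2\mathcal H(\hat t/q)\le w^2$. Hence $\hat t\le Cq(1+|w|^{2/\zeta})$ and $\rho(q)\le Cq$, so $c_{\mathcal H}<\infty$. If $w^2\ge4$ and $2\mathcal H(1/q)<1$, then $t=1$ is better than $t=0$. Thus $\rho(q)>0$ for large $q$.

Proof of (I). Comparison with $t=q$ gives
$$\frac{w^2}{1+\hat t}\le\frac{w^2}{1+q}+\log(1+q)+2\mathcal H(1).$$
Since $\phi_q(w)-w/\sqrt q=-w/((1+\hat t)\sqrt q)$, each coordinate in $S$ has mean squared error $O(\sigma^{-1}\log\sigma)$. Therefore $\mathbb E\|\hat x-x^\dagger\|^2=\sum_{k,l}\rho(q_{kl})+o(1)$. By Tonelli's theorem,
$$\int_1^{\bar\sigma}\sum_{k,l}\rho(q_{kl})\frac{d\sigma}\sigma=\int_0^\infty\rho(q)\,\#\Big\{(k,l):\log\frac1q\le a(k^2+l^2)\le\log\frac{\bar\sigma}q\Big\}\frac{dq}q .$$
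The count, divided by $\log\bar\sigma$, tends to $\pi/(4a)=1/(4\pi s^2)$. For $\bar\sigma\ge e$ this ratio is at most $C(1+|\log q|)$. Dominated convergence gives (I).

Proof of (II). Fix $q$ with $\rho(q)>0$ and let $\sigma_j=q\exp(a5^j)$. The equation $k^2+l^2=5^j$ has at least $j+1$ solutions with $k,l\ge0$, and for large $j$ none lies in $S$. The squared error at $\sigma_j$ is therefore at least a sum of $j+1$ independent copies of $\phi_q(Z)^2$. By Chernoff's bound and the Borel–Cantelli lemma, these sums tend to infinity almost surely. ∎

**Example 3.2. Half-Laplace hyperprior.** Let $\mathcal H(\gamma)=\gamma/\beta$. Then $\hat t>0$ exactly when $w^2-1>2/(\beta q)$, and in that case $v=1/(1+\hat t)$ solves $w^2v^2-v=2/(\beta q)$. For $|w|>1$, changing variables from $q$ to $v$ gives
$$\int_0^\infty\phi_q(w)^2\frac{dq}q=\frac\beta2\int_{w^{-2}}^1w^2(1-v)^2(2w^2v-1)\,dv=\frac{\beta(w^2-1)^3(w^2+1)}{12w^4}.$$
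The moments $m_k=\mathbb E[Z^k;|Z|>1]$, for even $k$, satisfy $m_{k+2}=2/\sqrt{2\pi e}+(k+1)m_k$. Hence
$$c_{\mathcal H}=\beta\Big(\frac{2}{3\sqrt{2\pi e}}-\frac{\mathbb P(|Z|>1)}9\Big)\approx0.126\,\beta .$$

**Remark 3.3.** For a kernel of $\sigma_{ker}$ pixels, this floor is a root mean square error of about $0.100\sqrt\beta/\sigma_{ker}$ per pixel. Take $\beta=0.1$ and assume a root mean square intensity of $0.55$. The relative floor is then $0.058$ for $\sigma_{ker}=1$ and $0.038$ for $\sigma_{ker}=1.5$. The total errors for *House* in [1, Table 3] are $0.0684$ and $0.0627$. This suggests why the wider blur did better there, although the theorem concerns only the small-noise limit.

## 4. Convergence in the Haar basis

### 4.1. Blurred Haar functions

Let $\chi^0_{b,h}=1_{(b-h,b+h)}$ and $\chi^1_{b,h}=1_{(b-h,b)}-1_{(b,b+h)}$. The Haar functions of level $j\ge0$ are
$$(2h)^{-1}\chi^{\nu_1}_{b_1,h}\otimes\chi^{\nu_2}_{b_2,h},\qquad h=h_j=2^{-j-1}.$$
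Here $b_1,b_2\in(0,1)$ are odd multiples of $h$, the type is $\nu\in\{0,1\}^2$, and $\nu=(0,0)$ is allowed only for $j=0$. We take $n=4^J$, corresponding to the levels $j<J$.

Direct integration shows that the one-dimensional blur maps $\chi^0_{b,h}$ to $2h\,\tilde v^0$ and $\chi^1_{b,h}$ to $\frac{4\sqrt2}\pi\sin(\pi b)\sin^2(\frac{\pi h}2)\,\tilde v^1$, where
$$\tilde v^0_k=\lambda_ke_k(b)\frac{\sin\pi kh}{\pi kh},\qquad \tilde v^1_k=\frac{\lambda_k}kU_{k-1}(\cos\pi b)\,U_{k-1}\big(\cos\tfrac{\pi h}2\big)^2\quad(k\ge1).\tag{4.1}$$
The $U_k$ are the Chebyshev polynomials of the second kind, $\tilde v_0^0=1$ and $\tilde v^1_0=0$. Since also $\tilde v_1^1=\lambda_1$, the normalized vectors $v^0(b,h)$ and $v^1(b,h)$ are smooth on $\mathbb R^2$. We read off two properties.

**(P1)** Each $u_i$ has the form $v^{\nu_1}(b_1,h)\otimes v^{\nu_2}(b_2,h)$. The factors are even about $h=0$, $b=0$ and $b=1$. Their $k$th entries, and the derivatives of these entries of order at most two, are bounded by $Ce^{-ak^2/4}$.

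**(P2)** We always have $\|f_i\|\ge ch^5$. For type $(1,1)$ we have $\|f_i\|\le Cb_1b_2h^3$.

### 4.2. Coherence, separation and coarsening

The first lemma is the key estimate. It says that the gain $G$ from fitting noise is sublinear in its cost $L$, however many columns are used.

**Lemma 4.1.** *There is $C=C(s)$ such that every finite sum $N=\sum t_iu_iu_i^\top$ with $t_i\ge0$ satisfies*
$$G(N)\le C|\xi|_*^2\,(1+L(N))^{14/15}.$$

*Proof.* Write $u_i=v_i\otimes w_i$, $\ell=1+L(N)$ and $B=\sum t_iw_iw_i^\top$. Consider the Gram matrices $V=(\langle v_i,v_j\rangle)$ and $Q=(\sqrt{t_it_j}\langle w_i,w_j\rangle)$. Oppenheim's inequality [14] states that $\det(V\circ A)\ge\det A\,\prod_i V_{ii}$ for positive semidefinite $V$ and $A$, where $\circ$ is the entrywise product. Since $V_{ii}=1$,
$$\det(I+N)=\det\big(V\circ(I+Q)\big)\ge\det(I+Q)=\det(I+B).$$
Thus $\log\det(I+B)\le\ell$. This is a determinant form of a known property of separable quantum states [15].

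Set
$$m=\lceil2\sqrt{\ell/a}\rceil,\qquad m_1=\lceil\ell^{1/3}\rceil,\qquad \Lambda=e^{am_1^2/4}.$$
Let $P$ project onto the coordinates $k<m_1$. Let $\Pi$ be the spectral projection of $B$ for the eigenvalues above $\Lambda$. Using $\mu\le(1+\mu)\log(1+\mu)$ for the remaining eigenvalues, we get
$$\operatorname{rank}\Pi\le\ell/\log\Lambda\le C\ell^{1/3},\qquad \sum_it_i\|(I-\Pi)w_i\|^2\le(1+\Lambda)\ell .$$

Regard $X=\xi^{(m)}$ as a matrix and take $p=PX+(I-P)X\Pi$ in (2.1). Then
$$\|p\|^2\le(m_1+\operatorname{rank}\Pi)\|X\|_{\rm op}^2,\qquad \xi-p=(\xi-X)+(I-P)X(I-\Pi).$$
By (P1), $|\langle\xi-X,u_i\rangle|\le C|\xi|_*e^{-am^2/8}$ and $\|(I-P)v_i\|^2\le C\Lambda^{-2}$. Since $\sum t_i\le e^\ell\le e^{am^2/4}$, it follows that
$$G(N)\le C\ell^{1/3}\|X\|_{\rm op}^2+C|\xi|_*^2+C\ell\Lambda^{-1}\|X\|_{\rm op}^2 .$$
Finally, $\ell\Lambda^{-1}\le C$ and $\|X\|_{\rm op}^2\le C|\xi|_*^2\ell^{3/5}$. ∎

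The next lemma shows that a bounded number of wrong columns cannot imitate the true ones.

**Lemma 4.2.** *For every finite $S$ and every $r\ge1$ there is $c>0$ such that $\|K(g+g')\|\ge c\|g\|$ whenever $g\in\operatorname{span}\{\psi_i:i\in S\}$ and $g'$ is a combination of at most $r$ Haar functions outside $S$.*

*Proof.* We begin with an elementary Turán-type estimate. Let $g$ be a step function on $(0,1)$ with at most $p$ jumps. Integration by parts gives
$$k\langle g,e_k\rangle=\sum_{i=1}^p\alpha_iU_{k-1}(\tau_i)\qquad(k\ge1),$$
with weights $\alpha_i$ and distinct nodes $\tau_i\in[-1,1]$ that do not depend on $k$. Replace $U_{k-1}$ by its interpolation polynomial at these nodes. Markov's inequality gives $\|U_{k-1}^{(l)}\|_\infty\le k^{2l+1}$. By Newton's formula, the interpolant is therefore a combination of $U_0,\dots,U_{p-1}$ with coefficients bounded by $C_pk^{2p}$. Hence
$$|\langle g,e_k\rangle|\le C_p(1+k)^{2p}\max_{l\le p}|\langle g,e_l\rangle| .$$

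Now let $z$ be a combination of at most $|S|+r$ Haar functions. Applying the estimate in each variable with $p=3(|S|+r)$ gives $|z_{kl}|\le C(1+k)^{2p}(1+l)^{2p}\|Kz\|$. The cosine coefficients of a test function decay faster than any power, so
$$|\langle z,\varphi\rangle|\le C_\varphi\|Kz\|\qquad\text{for every }\varphi\in C_c^\infty((0,1)^2).\tag{4.2}$$

Suppose that the lemma fails. Then there are admissible $g_m,g_m'$ with $\|g_m\|=1$ and $K(g_m+g_m')\to0$. Along a subsequence, $g_m\to g$, and each of the Haar functions in $g_m'$ either is fixed or has support shrinking to a point. Let $S'$ index the fixed functions, and let $Y$ be the finite set of limit points.

Test functions supported away from $Y$ are dense in $L^2$, so their inner products with the $\psi_i$, $i\in S\cup S'$, take all possible values. Choose such a $\varphi$ with $\langle\varphi,\psi_i\rangle=\langle g,\psi_i\rangle$ for these $i$. Then $\langle g_m',\varphi\rangle=0$ for large $m$, while $\langle g_m,\varphi\rangle\to1$. This contradicts (4.2). ∎

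The last lemma replaces fine wavelets by coarse ones. For matrices, put $\|N\|_W=\sum(1+k+l)(1+k'+l')|N_{kl,k'l'}|$.

**Lemma 4.3.** *Let $j\ge1$ exceed all levels in $S$, and let $N=\sum_{i\le n,\,i\notin S}t_iu_iu_i^\top$ with $t_i\ge0$. There is $N'$ of the same form and trace, with at most $(j+1)^4+1$ nonzero terms, all of level at most $j$, such that*
$$\|N'-N\|_W\le C(s)\,4^{-j}\operatorname{tr}N .$$

*Proof.* By (P1), the map $(b_1,b_2,h)\mapsto uu^\top$ has second derivatives bounded in $\|\cdot\|_W$, and it is even in $h$. In each term of level above $j$, replace $h$ by $h_j$. Then interpolate bilinearly in $(b_1,b_2)$ between odd multiples of $h_j$. Each operation changes $uu^\top$ by $O(h_j^2)$. The nodes $-h_j$ and $1+h_j$ give the same vectors as $h_j$ and $1-h_j$, so the result is a convex combination of terms of level $j$.

Next apply Carathéodory's theorem to the $(j+1)^4$ entries with $k,l,k',l'\le j$. It leaves at most $(j+1)^4+1$ terms and preserves these entries and the trace. The other entries contribute at most $Ce^{-aj^2/8}\operatorname{tr}N\le C4^{-j}\operatorname{tr}N$. ∎

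### 4.3. Convergence analysis

**Theorem 4.4.** *Assume (H), let $z^\dagger$ be sparse in the Haar basis, and let $|\xi|_*<\infty$. There are $C$ and $\sigma_0$, depending only on $s$, $\mathcal H$, $x^\dagger$ and $|\xi|_*$, such that the following hold uniformly over $n$ and over global minimizers.*

(I) *For $\sigma\ge\sigma_0$, we have $\|F(\hat x-x^\dagger)\|+\|\hat x_S-x_S^\dagger\|\le C\sigma^{-1/2}$.*

(II) *$\|\hat x-x^\dagger\|\to0$ as $\sigma\to\infty$. Thus EBF is convergent.*

(III) *If $\mathcal H(\gamma)=(\gamma/\beta)^\zeta$ and $\sigma\ge\sigma_0$, then*
$$\|\hat x-x^\dagger\|^2\le C(\log\sigma)^{4(1/\zeta-1)_+}\,\sigma^{-1/(1+5\zeta)} .$$
*For $\zeta\le1$ the same bound holds for $\|\hat x-x^\dagger\|_1^2$.*

*Proof.* We evaluate all quantities at $(\hat x,\hat\gamma)$ and assume $\sigma\ge2$. Split $M=M_S+N$ and $d=d_S+d_N$ into the terms inside and outside $S$. Put
$$L=L(N),\qquad T=\operatorname{tr}N\le e^L,\qquad R=\sum_{i\notin S}\hat x_i^2/\hat\gamma_i .$$
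Let $A$ have the columns $\sqrt{t_i}u_i$, $i\notin S$. Then $N=AA^\top$ and $d_N=A\alpha$ with $\|\alpha\|^2=R$. In particular, $\|d_N\|^2\le TR$.

Proof of (I). *Step 1: a logarithmic bound.* Write $d_S=\sum_{i\in S}c_iu_i$. By linear independence,
$$\sum_{i\in S}c_i^2\le C\|d_S\|^2\le Ce^L(\|d\|^2+R).$$
The matrix $\tilde N=N+e^L\sum_{i\in S}u_iu_i^\top$ satisfies $L(\tilde N)\le L+|S|\log(1+e^L)\le C(1+L)$. Let $p$ attain (2.1) for $\tilde N$. Apply the Cauchy–Schwarz inequality to $\langle p,d\rangle+\langle\xi-p,d_S\rangle+\langle\xi-p,A\alpha\rangle$ and use Lemma 4.1:
$$\langle\xi,d\rangle^2\le G(\tilde N)\Big(\|d\|^2+e^{-L}\sum_{i\in S}c_i^2+R\Big)\le C(1+L)^{14/15}(\|d\|^2+R).$$
Testing (2.2) with $\gamma=1_S$ and $x=x^\dagger$ gives $\mathcal E(\hat\gamma)\le|S|\log\sigma+C$. Hence
$$\tfrac12(\|d\|^2+R)+\sum_{i\in S}\frac{\hat x_i^2}{\hat\gamma_i}+L(M)\le|S|\log\sigma+C(1+L)^{14/15}.\tag{4.3}$$
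Since $L\le L(M)$, each of $L$, $\|d\|^2$ and $R$ is at most $C\log\sigma$.

*Step 2: the true coefficients are retained.* By Step 1, $N$ has at most $r$ eigenvalues above $\sqrt\sigma$, with $r$ independent of $\sigma$ and $n$. The other eigenvalues sum to at most $(1+\sqrt\sigma)L$.

We use the column selection theorem of [16]: every matrix $A$ has at most $r$ columns whose span $U$ satisfies $\|(I-P_U)A\|_F^2\le(r+1)\sum_{i>r}s_i(A)^2$. Here the $s_i(A)$ are the singular values in decreasing order. It gives
$$\|d_S+P_Ud_N\|\le\|d\|+\|(I-P_U)A\|_F\sqrt R\le C\sigma^{1/4}\log\sigma .$$
By Lemma 4.2, the left side is at least $c\sqrt\sigma\,\|\hat x_S-x^\dagger_S\|$. Therefore $|\hat x_i|\ge c$ for all $i\in S$ once $\sigma\ge\sigma_0$.

*Step 3: removing the logarithm.* Let $E=\operatorname{span}\{f_i:i\in S\}$, and let $N^\perp$ be the compression of $N$ to $E^\perp$. The $E^\perp$ block of $I+M$ is $I+N^\perp$, and its Schur complement dominates $M_S|_E$. Thus
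$$L(M)\ge L(N^\perp)+|S|\log\sigma+\sum_{i\in S}\log\hat\gamma_i-C .$$

For $i\notin S$ and $g\in E$, Lemma 4.2 gives $\|u_i+g\|\ge\max(c\|g\|,1-\|g\|)$. Hence $\operatorname{dist}(u_i,E)\ge c$, and
$$L(N^\perp)\ge\log(1+cT)\ge c\log(1+T).$$
Fischer's inequality [14] bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. It gives $L\le L(N^\perp)+|S|\log(1+T)$. Consequently $L(N^\perp)\ge cL$, and (4.3) becomes
$$\tfrac12(\|d\|^2+R)+\sum_{i\in S}\Big(\frac{\hat x_i^2}{\hat\gamma_i}+\log\hat\gamma_i\Big)+cL\le C(1+L)^{14/15}.$$
By Step 2, each summand is bounded below and tends to infinity as $\hat\gamma_i\to0$. We conclude that
$$\|d\|+R+T\le C,\qquad \hat\gamma_i\ge c\quad(i\in S).\tag{4.4}$$
Then also $\|d_S\|\le\|d\|+\sqrt{TR}\le C$, which proves (I).

Proof of (II). Take $N'=\sum t_i'u_iu_i^\top$ from Lemma 4.3. Put $D=N'-N$, $M_\theta=M+\theta D$ for $0\le\theta\le1$, and $\bar y=\sqrt\sigma Kz^\dagger$. Along this segment, the terms of $2\mathcal J$ other than the hyperprior have derivative
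$$\operatorname{tr}\big((I+M_\theta)^{-1}D\big)-\langle r_\theta,Dr_\theta\rangle,\qquad r_\theta=\xi+(I+M_\theta)^{-1}\bar y-M_\theta(I+M_\theta)^{-1}\xi .$$
By (4.4),
$$\|(I+M_\theta)^{-1}\bar y\|^2\le\langle\bar y,(I+M_S)^{-1}\bar y\rangle\le\sum_{i\in S}(x_i^\dagger)^2/\hat\gamma_i\le C .$$
Taking $p=P_E\xi$ in (2.1) and using $T\le C$ also gives $\|M_\theta(I+M_\theta)^{-1}\xi\|^2\le G(M_\theta)\le C$. Hence $|(r_\theta)_{kl}|\le C(1+k+l)$, and the derivative is at most $C\|D\|_W\le C4^{-j}$.

By (P2), the variances that produce $N'$ are at most $C2^{10j}t_i'/\sigma$. Since $\hat\gamma$ is optimal,
$$\sum_{i\notin S}\mathcal H(\hat\gamma_i)\le C4^{-j}+\sum_i\mathcal H\big(C2^{10j}t_i'/\sigma\big).\tag{4.5}$$
The last sum has at most $(j+1)^4+1$ nonzero terms, $\sum t_i'\le C$, and $C$ does not depend on $j$. Letting $\sigma\to\infty$ and then $j\to\infty$ shows, by (H), that $\max_{i\notin S}\hat\gamma_i\to0$ uniformly. Now (II) follows from (I) and
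$$\sum_{i\notin S}\hat x_i^2\le R\max_{i\notin S}\hat\gamma_i .$$

Proof of (III). By (4.5) and Hölder's inequality,
$$\sum_{i\notin S}\hat\gamma_i^\zeta\le C4^{-j}+Cj^{4(1-\zeta)_+}(2^{10j}/\sigma)^\zeta .$$
Choose $j$ with $4^j\le\sigma^{\zeta/(1+5\zeta)}<4^{j+1}$ and take the power $1/\zeta$. This gives the stated bound for $\max_{i\notin S}\hat\gamma_i$, and hence for the squared error. For $\zeta\le1$, use $\big(\sum_{i\notin S}|\hat x_i|\big)^2\le R\sum_{i\notin S}\hat\gamma_i\le R\big(\sum_{i\notin S}\hat\gamma_i^\zeta\big)^{1/\zeta}$. ∎

## 5. Sharpness and the role of each term

In this section we use the Haar basis and take $z^\dagger=0$.

### 5.1. Influence of the hyperprior

The slowest convergence occurs when the noise resembles a very fine blurred wavelet in a corner of the image.

**Theorem 5.1.** *There is an event of positive probability, depending only on $s$, on which the following hold.*

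(I) *If $\mathcal H(\gamma)=(\gamma/\beta)^\zeta$, then $\|\hat x\|^2\ge c\,\sigma^{-1/(1+5\zeta)}$ for all large $\sigma$ and all $n\ge\sigma^{1/5}$.*

(II) *If $\mathcal H=0$, which is SBL, then $\|\hat x\|^2\ge c\,n^5/\sigma$ for all $\sigma>0$ and all large $n$.*

*Proof.* *Step 1: the event.* Consider the vectors $u$ of (P1) on the compact parameter set $b_1,b_2\in[0,1]$, $h\in[0,\frac12]$. Let $u_*=v^1(0,0)\otimes v^1(0,0)$. Put $\varrho=b_1^2+b_2^2+h^2$ for type $(1,1)$ and $\varrho=1$ for the other types. By evenness, $\|u-u_*\|_W\le C\varrho$. From (4.1),
$$v^0_0\ne0=v^1_0,\qquad v_2^1/v_1^1=4(\lambda_2/\lambda_1)\cos(\pi b)\cos^2(\pi h/2).$$
Hence $u=\pm u_*$ only if $\varrho=0$.

Let $\eta$ be the array whose only nonzero entries are $\eta_{11}=-1/\lambda_1^2$ and $\eta_{22}=1/(16\lambda_2^2)$. For type $(1,1)$,
$$\langle\eta,u\rangle=\lambda_1^{-2}u_{11}\big(\cos(\pi b_1)\cos(\pi b_2)\cos^4(\pi h/2)-1\big),$$
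so $\langle\eta,u_*\rangle=0$. Fix $\varrho_0\in(0,1)$ such that $\langle\eta,u\rangle\le-c\varrho$ and $\langle u,u_*\rangle\ge\frac12$ whenever $\varrho\le\varrho_0$. By compactness, $|\langle u,u_*\rangle|\le1-c$ whenever $\varrho\ge\varrho_0$.

For a small $\varepsilon\in(0,1)$, fixed below, the event is
$$\xi=2u_*+\varepsilon\eta+\xi',\qquad|\xi'|_*\le\varepsilon^2 .$$
To see that it has positive probability, note that $|\xi-\xi^{(m)}|_*\to0$ almost surely. The independent finite block $\xi^{(m)}$ is arbitrarily small with positive probability, so $\mathbb P(|\xi|_*\le\varepsilon^2)>0$. A square-summable shift preserves null sets by the Cameron–Martin theorem.

*Step 2: the minimizer concentrates in the corner.* Since $\mathcal E(\hat\gamma)\le\mathcal E(0)=0$, we have $L(M)\le G(M)$. On the event, Lemma 4.1 then gives $T=\operatorname{tr}M\le T_0$, where $T_0$ depends only on $s$.

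Put $\mu=\langle\xi,u_*\rangle=2+O(\varepsilon^2)$ and $p=\frac{T\mu}{1+T}u_*$. Then
$$\langle\xi-p,u\rangle=\frac\mu{1+T}\langle u_*,u\rangle+\varepsilon\langle\eta,u\rangle+\big\langle\xi',u-\langle u,u_*\rangle u_*\big\rangle ,$$
and the last term is $O(\varepsilon^2\varrho)$. Let $\varepsilon$ be small. If $\varrho\le\varrho_0$, this expression lies between $0$ and $\frac\mu{1+T}-c\varepsilon\varrho$. Otherwise its modulus is at most $\frac\mu{1+T}-c$. After fixing $\varepsilon$, we therefore have
$$\langle\xi-p,u\rangle^2\le\frac{\mu^2}{(1+T)^2}-c\varrho\qquad\text{for every }u .$$
Inserting $p$ into (2.1) and maximizing over $T$ gives
$$G(M)-L(M)\le\frac{T\mu^2}{1+T}-\log(1+T)-c\sum_it_i\varrho_i\le\Phi_*-c\sum_it_i\varrho_i ,$$
where $\Phi_*=\mu^2-1-\log\mu^2>1$.

For $j<J$, compare $\hat\gamma$ with the choice that uses only the column of type $(1,1)$ with $b_1=b_2=h=h_j$, with weight $t=\mu^2-1$. By (P2), this choice has $\mathcal E\le-\Phi_*+\Delta$, where
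$$\Delta=C4^{-j}+2\mathcal H(C2^{10j}/\sigma).$$
Hence $\sum t_i\varrho_i\le C\Delta$. Also $G(M)\ge\frac12$ if $\Delta\le\frac12$.

*Step 3: the coefficients are large.* Put $c_i=\sqrt\sigma\|f_i\|\hat x_i$, so that $d=\sum c_iu_i$. By (2.3), and by (2.1) with $p=0$,
$$\tfrac12\le G(M)\le C\sum_i|c_i|,\qquad \sum_ic_i^2/t_i\le G(M)\le CT_0 .$$
The Cauchy–Schwarz inequality gives $\sum_{\varrho_i>C_1\Delta}|c_i|\le C/\sqrt{C_1}$. For a large fixed $C_1$, the set $\mathcal I=\{i:\varrho_i\le C_1\Delta\}$ therefore satisfies $\sum_{\mathcal I}|c_i|\ge c$.

For small $\Delta$, all indices in $\mathcal I$ have type $(1,1)$ and $b_1,b_2,h\le C\sqrt\Delta$. For each dyadic $h$ there are at most $C\Delta/h^2$ of them, and each has $\|f_i\|^2\le C\Delta^2h^6$. Thus $\sum_{\mathcal I}\|f_i\|^2\le C\Delta^5$. Another application of the Cauchy–Schwarz inequality yields
$$\|\hat x\|^2\ge c\,\sigma^{-1}\Delta^{-5}.$$
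For (I), choose $4^j\le\sigma^{\zeta/(1+5\zeta)}<4^{j+1}$. Then $j<J$ and $\Delta\le C\sigma^{-\zeta/(1+5\zeta)}$. For (II), choose $j=J-1$, so that $\Delta\le C/n$. ∎

### 5.2. Influence of the log-determinant

Take the half-Laplace hyperprior and delete $L(M)$ from (2.2). Minimizing over $\gamma$ gives the Lasso penalty $2\kappa\|x\|_1$ with $\kappa=\sqrt{2/\beta}$, a connection discussed in [7]. Let $\tilde x$ be the resulting estimate.

**Proposition 5.2.** *Almost surely,*
$$\limsup_{\sigma\to\infty}\,\sup_n\|\tilde x\|_1>0\qquad\text{and}\qquad\limsup_{\sigma\to\infty}\sqrt{\log\sigma}\,\sup_n\|\tilde x\|>0 .$$

*Proof.* The problem
$$V_n(\sigma)=\max_x\big\{2\langle\xi,Fx\rangle-\|Fx\|^2-2\kappa\sigma^{-1/2}\|x\|_1\big\}$$
has the unique maximizer $\sqrt\sigma\,\tilde x$. By the envelope theorem, $\sigma V_n'(\sigma)=\kappa\|\tilde x\|_1$.

Fix $\sigma_1>1$ and choose $m$ with $\|K(\xi-\xi^{(m)})\|\le\kappa\sigma_1^{-1/2}$. Then $V_n(\sigma_1)\le\|\xi^{(m)}\|^2$ for all $n$.

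The first $n$ Haar functions span the images that are constant on the cells of a $\sqrt n\times\sqrt n$ grid. For $k,l<\sqrt n$, the cosine coefficients of such an image are its orthonormal DCT coefficients multiplied by factors of at least $(2/\pi)^2$. Hence $\|Fx\|\ge ce^{-an}\|x\|$. Testing with the solution of $Fx=P_n\xi$, and using $\|P_n\xi\|^2/n\to1$ almost surely, gives
$$V_n(e^{3an})\ge\|P_n\xi\|^2-C\sqrt n\,e^{-an/2}\|P_n\xi\|=(1+o(1))\,n .$$
Therefore, for every $\sigma_1>1$,
$$\kappa\int_{\sigma_1}^{e^{3an}}\|\tilde x\|_1\,\frac{d\sigma}\sigma\ge(1+o(1))\,n .$$
The interval has logarithmic length at most $3an$, which proves the first claim. The second follows from $\|\tilde x\|_1\le\sqrt n\,\|\tilde x\|$ and $\int_1^{e^{3an}}(\log\sigma)^{-1/2}\,d\sigma/\sigma=2\sqrt{3an}$. ∎

Table 1 collects the results for the zero image, which is sparse in both bases.

**Table 1.** Behavior of the error for $z^\dagger=0$, with $\delta=\sigma^{-1/2}$.

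| Basis | Method | Error, uniformly in $n$ |
|---|---|---|
| Cosine | EBF, any $\zeta>0$ | Mean square averages $c_{\mathcal H}/(4\pi s^2)$ |
| Haar | EBF, half-Gaussian | $O(\delta^{1/11})$, sharp |
| Haar | EBF, half-Laplace | $O(\delta^{1/6})$, sharp |
| Haar | EBF, $0<\zeta<1$ | $O(\delta^{1/(1+5\zeta)})$ up to a logarithm, sharp exponent |
| Haar | SBL | Unbounded with positive probability |
| Haar | Half-Laplace without log-determinant | Not $o((\log(1/\delta))^{-1/2})$ |

## 6. Conclusions

For Gaussian deblurring, the convergence of EBF with a fixed hyperprior depends on the sparsifying transform. In the cosine basis, lowering the noise level brings new frequencies into the fit, and each produces an error of fixed average size. In the Haar basis, the log-determinant bounds the total fit to the noise. The hyperprior then moves this fit to coarser wavelets, where it needs only small coefficients. Smaller powers $\zeta$ give faster rates, which supports the preference for concave penalties in [1].

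Theorem 4.4 concerns global minimizers and exactly sparse images. It does not show that the PALM algorithm of [1] finds such a minimizer, and its constants may be very large for narrow kernels. Extensions to computed stationary points, to compressible images and to three dimensions remain open.
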